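# Exceptionally Regular Tensors Are Rarely $R$-Tensors in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Bai introduced exceptionally regular tensors ($ER$-tensors), for which the tensor complementarity problem is always solvable. They showed by two examples that neither this class nor the class of $R$-tensors contains the other, and that the two classes agree on semi-positive tensors. We measure these classes by the probability that a tensor with independent standard Gaussian entries belongs to them. Let the order $m\ge3$ be fixed and let the dimension $n$ tend to infinity. We prove that this probability is at least $\exp(-Cn\log^2n)$ for $ER$-tensors, equals $\exp(-n^{m/2+o(1)})$ for $R$-tensors (defined with the all-ones vector), and equals $\exp(-n^{(m+1)/2+o(1)})$ for semi-positive tensors. Moreover, the proportion of $ER$-tensors that are $R$-tensors is $\exp(-n^{m/2+o(1)})$. Hence every class on which the two properties are equivalent misses almost all $ER$-tensors.

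**Key words:** Tensor complementarity problem, exceptionally regular tensor, $R$-tensor, semi-positive tensor, Gaussian measure, second moment method

**Mathematics Subject Classifications (2020):** 90C33, 15A69, 60F10, 60G15.

## 1 Introduction

Let $\mathbb T_{m,n}$ be the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. We fix $m\ge3$ and write $d=m-1$. For $z\in\mathbb R^n$, the vector $\mathcal Az^d$ has coordinates
$$(\mathcal Az^d)_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}z_{i_2}\cdots z_{i_m}.$$
Given $q\in\mathbb R^n$, the tensor complementarity problem TCP$(q,\mathcal A)$ asks for a vector $z$ with
$$z\ge0,\qquad \mathcal Az^d+q\ge0,\qquad z^T(\mathcal Az^d+q)=0 .$$

Song and Qi [14] proved that this problem is solvable for every $q$ when $\mathcal A$ is an $R$-tensor. Wang, Huang and Bai [15] introduced $ER$-tensors and proved that their solution sets are nonempty and compact. They also showed that the new class contains the strictly semi-positive tensors and the weak $P$-tensors of [5]. Their Examples 3.1 and 3.2, both in $\mathbb T_{3,2}$, separate $ER$-tensors from $R$-tensors in the two directions. Their Theorem 3.3 says that the two properties are equivalent for semi-positive tensors. These results leave open how much the $ER$ condition adds, and how far the equivalence can be extended.

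Later work includes Gowda's degree criterion for solvability [9], an extension of exceptional regularity to pairs of tensors [11], and Hieu's theorem that almost every tensor is an $R_0$-tensor [10]. We know of no estimate for the measure of the $ER$-tensors, the $R$-tensors or the semi-positive tensors. The closest quantitative results known to us concern symmetric matrices. A Gaussian symmetric matrix is positive definite with probability $\exp(-\Theta(n^2))$ [4], and random standard quadratic programs have sparse minimizers [3].

Let $\gamma$ be the standard Gaussian measure on $\mathbb T_{m,n}$. The classes above are cones, so $\gamma$ gives the proportion of the unit sphere that they occupy. Denoting them by $\mathsf{ER}$, $\mathsf R$ and $\mathsf{SP}$, we prove that, as $n\to\infty$,
$$\gamma(\mathsf{ER})\ge e^{-Cn\log^2n},\qquad \gamma(\mathsf R)=e^{-n^{m/2+o(1)}},\qquad \gamma(\mathsf{SP})=e^{-n^{(m+1)/2+o(1)}} .$$
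The first estimate is only a lower bound, but its power of $n$ does not depend on the order. It follows that Example 3.2 of [15], an $ER$-tensor that is not an $R$-tensor, describes almost every $ER$-tensor in high dimension.

The gap comes from a small difference between the two definitions. In the system defining an $R$-tensor, the parameter $t$ also relaxes the inequalities. Sparse vectors can therefore solve that system, and it is very unlikely that none of them does. In the $ER$ system the inequalities are not relaxed, and for a typical tensor they already exclude sparse vectors.

Section 2 collects definitions and probabilistic tools. Section 3 gives the constructions behind the lower bounds. Section 4 proves the upper bounds for $\mathsf R$ and $\mathsf{SP}$ and states the resulting comparison. Section 5 concludes.

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $y^-=\max\{-y,0\}$ coordinatewise. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for linear maps. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. Further dependence is shown by a subscript. The dimension $n$ is always sufficiently large.

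## 2 Preliminaries

We first recall the classes to be compared.

**Definition 2.1** ([14, 15]). A tensor $\mathcal A\in\mathbb T_{m,n}$ is

(i) *semi-positive* (*strictly semi-positive*) if every nonzero $z\ge0$ has an index $i$ with $z_i>0$ and $(\mathcal Az^d)_i\ge0$ (respectively $>0$);

(ii) an *$R$-tensor* if no nonzero $z\ge0$ and $t\ge0$ satisfy
$$(\mathcal Az^d)_i+t=0\ \text{ if } z_i>0,\qquad (\mathcal Az^d)_i+t\ge0\ \text{ if } z_i=0;\tag{2.1}$$

(iii) an *$ER$-tensor* if no nonzero $z\ge0$ and $t\ge0$ satisfy
$$(\mathcal Az^d)_i+tz_i=0\ \text{ if } z_i>0,\qquad (\mathcal Az^d)_i\ge0\ \text{ if } z_i=0.\tag{2.2}$$

By homogeneity one may take $\|z\|=1$ in each case. All these classes are semialgebraic, hence measurable. Strictly semi-positive tensors belong to $\mathsf R\cap\mathsf{ER}$ [14, 15]. Some authors, including Gowda [9], allow any positive vector in place of $\mathbf 1$ in (2.1). We use the definition of [14, 15].

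We need two known results. The first is the Boué–Dupuis formula, and the second is a Gaussian Hölder inequality.

**Theorem 2.1** ([1]). *Let $(G_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$, and let $f:\mathbb R^N\to\mathbb R$ be bounded and Borel. Then*
$$-\log\mathbb E\,e^{-f(G_1)}=\inf_u\ \mathbb E\Big[f\Big(G_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1\|u_t\|^2dt\Big],$$
*where $u$ ranges over the square integrable, progressively measurable processes.*

**Theorem 2.2** ([2]). *Let $X_1,\dots,X_r$ be jointly Gaussian vectors, each of them standard, whose joint covariance matrix is at most $pI$. Then, for nonnegative measurable functions $f_1,\dots,f_r$,*
$$\mathbb E\prod_bf_b(X_b)\le\prod_b\big(\mathbb Ef_b(X_b)^p\big)^{1/p}.$$

In the next two lemmas, $\mathcal G$ has law $\gamma$.

**Lemma 2.1.** *If $\mathcal B$ is a fixed tensor and $\mathbb P(\mathcal G+\mathcal B\in E)\ge1/2$, then $\gamma(E)\ge\frac14e^{-\|\mathcal B\|^2}$.*

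**Proof.** By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal G+\mathcal B\in E)=\mathbb E\big[1_E(\mathcal G)e^{\langle\mathcal B,\mathcal G\rangle-\|\mathcal B\|^2/2}\big]\le\gamma(E)^{1/2}e^{\|\mathcal B\|^2/2}.\qquad\square$$

The next lemma uses standard arguments for sparse and nearly sparse vectors; compare [12, 13].

**Lemma 2.2.** *There are $C_0,c_0>0$ such that, with probability $1-o(1)$, the following hold for all unit vectors $z$ and all $y\in\mathbb R^n$:*

(a) $|\langle y,\mathcal Gz^d\rangle|\le C_0\sqrt{\log n}\,(\|y\|_1+\|y\|\,\|z\|_1)$;

(b) $\|\mathcal Gz^d\|\le C_0\sqrt n$;

(c) $\|(\mathcal Gz^d)^-\|_1\ge n/4$ *whenever* $\|z\|_1\le c_0\sqrt n$.

**Proof.** Regard $\mathcal G$ as an $m$-linear form. Let $M_k$ be its maximum over unit vectors having at most $k$ nonzero coordinates each. For fixed supports, the maximum is at most twice the maximum over a product of $1/(2m)$-nets, which has at most $C^k$ points. The value at each point is standard normal. There are at most $n^{mk}$ choices of supports of size $k$, and only one if $k=n$. A union bound gives, with probability $1-o(1)$,
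$$M_k\le C\sqrt{k\log n}\quad(1\le k\le n),\qquad M_n\le C\sqrt n .$$
This proves (b).

Cut a unit vector $y$ with $\|y\|_1\le\sqrt k$ into blocks of $k$ coordinates, in decreasing order of modulus. The norms of the blocks sum to at most $1+\|y\|_1/\sqrt k\le2$. Taking $k=\lceil\max(\|y\|_1,\|z\|_1)^2\rceil$ proves (a) for unit $y$, and hence for all $y$.

By the bound on $M_n$, the function $z\mapsto\|(\mathcal Gz^d)^-\|_1$ is $Cn$-Lipschitz on the unit sphere. For fixed $z$ its mean is $n/\sqrt{2\pi}$, and by Gaussian concentration it is below $n/3$ with probability at most $e^{-cn}$. If $\|z\|_1\le\delta^{3/2}\sqrt n$, then $z$ is within $\delta$ of a vector with at most $\lceil\delta n\rceil$ nonzero coordinates. All such $z$ thus lie within $3\delta$ of a fixed set of $\exp(C\delta\log(1/\delta)n)$ unit vectors. A union bound with a small constant $\delta$ gives (c). $\square$

**Lemma 2.3.** *For each fixed $j\ge2$ there is a tensor of order $j$, of squared norm at most $n^{(j+1)/2}$, whose associated form $Q_j$ satisfies $Q_j(z)\ge\|z\|_1\|z\|^{j-1}$ for $z\ge0$. Moreover, $Q_j(z)\le2n^{1/4}$ for unit vectors with at most two nonzero coordinates.*

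**Proof.** For odd $j$ take $\mathbf 1\otimes I^{\otimes(j-1)/2}$. For even $j$ take
$$\tfrac12\big(n^{-1/4}\mathbf 1\mathbf 1^T+n^{1/4}I\big)\otimes I^{\otimes(j-2)/2}$$
and use the inequality of arithmetic and geometric means. $\square$

## 3 Large families of structured tensors

In this section we add one fixed tensor $\mathcal B$ to an arbitrary tensor $\mathcal G$ satisfying (a)–(c) of Lemma 2.2, and then apply Lemma 2.1.

Write
$$z=he_1+x,\qquad h=z_1,\qquad \ell=z_2+\dots+z_n,\qquad \lambda=3C_0\sqrt{\log n},$$
and put $F(z)=(\mathcal G+\mathcal B)z^d$. For a unit vector $z\ge0$, Lemma 2.2(a) gives
$$|\langle x,\mathcal Gz^d\rangle|\le\lambda\ell,\qquad |(\mathcal Gz^d)_i|\le\lambda\|z\|_1,\qquad |\langle z,\mathcal Gz^d\rangle|\le\lambda\|z\|_1 .\tag{3.1}$$

**Theorem 3.1.** *For fixed $m\ge3$ and large $n$, we have $\gamma(\mathsf{ER})\ge\exp(-Cn\log^2n)$.*

**Proof.** Put $\alpha=2^d\lambda$ and choose $\mathcal B$ with
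$$\mathcal Bz^d=\alpha h^d\,\mathbf 1-\phi(z)\,e_1,\qquad \phi(z)=\lambda^2\big(h^{d-1}\ell+n^{-(d-1)/2}\ell^d\big).\tag{3.2}$$
Representing each of the three terms by a rank-one tensor gives $\|\mathcal B\|^2\le Cn\log^2n$. It suffices to show that $\mathcal G+\mathcal B$ is an $ER$-tensor.

Suppose that $(z,t)$ solves (2.2) with $\|z\|=1$. Since $F_1(e_1)\ge\alpha-\lambda>0$, we have $x\ne0$. By (2.2) and (3.1),
$$0=\langle x,F(z)\rangle+t\|x\|^2\ge(\alpha h^d-\lambda)\ell+t\|x\|^2 .$$
Hence $\alpha h^d\le\lambda$, that is, $h\le1/2$. It follows that $\|x\|^2\ge3/4$, $\ell\ge1/2$, $\|z\|_1\le2\ell$ and $t\le2\lambda\ell$. The first coordinate of (2.2) now gives
$$0\le F_1(z)+th\le\lambda+2\lambda\ell-\phi(z)+\lambda\ell\le5\lambda\ell-\phi(z).$$
So $h^{d-1}\le5/\lambda$ and $(\ell/\sqrt n)^{d-1}\le5/\lambda$. Since $d\ge2$, we obtain
$$\alpha h^d=o(1),\qquad \|z\|_1\le2\ell=o(\sqrt n).$$

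For $i\ge2$, system (2.2) says that
$$tx_i=F_i(z)^-=\big((\mathcal Gz^d)_i+\alpha h^d\big)^- .$$
By Lemma 2.2(b), $t\|x\|\le C_0\sqrt n$, so $t\ell=o(n)$. On the other hand, parts (b) and (c) of that lemma give
$$t\ell\ge n/4-C_0\sqrt n-n\alpha h^d\ge n/5 .$$
This is a contradiction. $\square$

The next theorem treats the smaller classes. Its second part enlarges Example 3.1 of [15].

**Theorem 3.2.** *For fixed $m\ge3$ and large $n$:*

(i) $\gamma(\mathsf R\cap\mathsf{ER})\ge\exp(-Cn^{m/2}\log^2n)$;

(ii) $\gamma(\mathsf R\setminus\mathsf{ER})\ge\exp(-Cn^{m/2}\log^2n)$;

(iii) *the strictly semi-positive tensors have measure at least* $\exp(-Cn^{(m+1)/2}\log n)$.

**Proof.** (i) In (3.2), replace $\phi(z)$ by $\phi(z)+\lambda^2Q_d(x)$. Then $\|\mathcal B\|^2\le Cn^{m/2}\log^2n$. The new term is nonnegative on $\mathbb R^n_+$ and vanishes at $e_1$, so the preceding proof still shows that $\mathcal G+\mathcal B\in\mathsf{ER}$.

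Suppose that $(z,t)$ solves (2.1) with $\|z\|=1$. Again $x\ne0$, and
$$0=\langle x,F(z)\rangle+t\ell\ge(\alpha h^d+t-\lambda)\ell .$$
Thus $\alpha h^d+t\le\lambda$, which gives $h\le1/2$ and $\ell\ge\|x\|\ge1/2$. But then
$$F_1(z)+t\le\lambda+2\lambda\ell-\lambda^2\ell\|x\|^{d-1}<0,$$
contrary to (2.1). So $\mathcal G+\mathcal B\in\mathsf R$.

(ii) Put $\beta=\lambda^2n^{1/4}$ and $\psi(z)=\sqrt n\,h^{d-1}z_2$. Choose $\mathcal B$ with
$$\mathcal Bz^d=\beta h^d\,\mathbf 1-3\lambda Q_d(z)\,e_1-\psi(z)(e_1+e_2).$$
Since $m\ge3$, we can take $\|\mathcal B\|^2\le Cn^{m/2}\log^2n$.

First, $\mathcal G+\mathcal B$ is an $R$-tensor. Suppose that $(z,t)$ solves (2.1) with $\|z\|=1$. As $F_1(e_1)\ge\beta-\lambda-6\lambda n^{1/4}>0$, we have $x\ne0$. Put $v=t+\beta h^d-\psi(z)$. Then
$$0=\langle x,F(z)\rangle+t\ell\ge(v-\lambda)\ell,$$
so $v\le\lambda$. This gives $F_1(z)+t\le v-2\lambda\|z\|_1<0$, a contradiction.

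Second, it is not an $ER$-tensor. Consider the arc of nonnegative unit vectors $z=(h,z_2,0,\dots,0)$ with $1/2\le z_2/h\le2$. On this arc $\psi\ge c\sqrt n$, both $F_1$ and $F_2$ equal $-\psi+o(\sqrt n)$, and $F_i\ge\beta h^d-2\lambda>0$ for $i\ge3$. The function
$$z_2F_1-hF_2=(h-z_2)\psi+o(\sqrt n)$$
changes sign along the arc. At a zero of this function, (2.2) holds with $t=-F_1/h>0$.

(iii) Let $\mathcal B$ be $2\lambda$ times the tensor of order $m$ from Lemma 2.3. By (3.1), $\langle z,F(z)\rangle\ge\lambda\|z\|_1>0$ for all unit $z\ge0$. So $\mathcal G+\mathcal B$ is strictly semi-positive. $\square$

## 4 The measure of $R$-tensors and semi-positive tensors

In this section we show that the powers of $n$ in Theorem 3.2 are best possible.

**Theorem 4.1.** *For fixed $m\ge3$ and $n\to\infty$,*
$$\gamma(\mathsf R)\le\exp(-n^{m/2-o(1)}),\qquad \gamma(\mathsf{SP})\le\exp(-n^{(m+1)/2-o(1)}).$$

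If a class has large measure, Theorem 2.1 supplies a drift of small energy that steers a Brownian tensor into it. We show that, for every such drift, the endpoint violates the defining condition with probability bounded away from zero. The violating vector has about $\sqrt n$ nonzero coordinates.

Combining a second moment estimate with concentration of measure is a familiar idea; see Frieze [8]. The difficulty here is that (2.1) contains exact equations, whose solutions can disappear under very small perturbations. We therefore cancel the drift separately for each candidate vector, by a change of measure.

We treat two cases together.

- **Case R:** $\mathsf C=\mathsf R$ and $a=d$.
- **Case S:** $\mathsf C=\mathsf{SP}$ and $a=m$.

Put $k=\lfloor\sqrt n\rfloor$ and $\varepsilon=n^{-m-4}$. For a standard normal variable $g$, define $s$ by $\mathbb P(g>s)=k/n$. The usual Gaussian tail estimates give
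$$s\sim\sqrt{\log n},\qquad \mathbb P(|g+s|\le\varepsilon)\ge c\varepsilon sk/n,\qquad \mathbb P(g<-s+1/s)\le Ck/n .\tag{4.1}$$

Choose a $k$-subset $S\subset[n]$ uniformly, choose $\xi$ uniformly in $[1,2]^S$, and extend it by zero. Let $\mu$ be the law of $x=\xi/\|\xi\|$. The nonzero coordinates of $x$ lie between $1/(2\sqrt k)$ and $2/\sqrt k$. From now on $x,x',x_1,x_2,\dots$ denote such vectors, and $S,S',S_1,S_2,\dots$ their supports.

Let $M_x(\mathcal A)$ be the derivative at $x$ of $z\mapsto(\mathcal Az^d)_S$, restricted to $\{y\in\mathbb R^S:y\perp x\}$. Extend it to a linear map $J_x(\mathcal A)$ of $\mathbb R^S$ by sending $x$ to $-ds\mathbf 1$.

**Definition 4.1.** In Case R, let $E_x$ be the set of tensors $\mathcal A$ such that

(R1) $|(\mathcal Ax^d)_i+s|\le\varepsilon$ for $i\in S$;

(R2) $(\mathcal Ax^d)_i\ge-s+1/s$ for $i\notin S$;

(R3) $J_x(\mathcal A)$ is invertible and $\|J_x(\mathcal A)^{-1}\|\le n$.

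In Case S, let $E_x$ be the set of tensors with $(\mathcal Ax^d)_i\le-1$ for all $i\in S$.

Membership in $E_x$ depends only on the orthogonal projection $P_x\mathcal A$ onto a subspace $V_x$. In Case S, this subspace is spanned by $e_i\otimes x^{\otimes d}$ for $i\in S$. In Case R, it is spanned by
$$e_i\otimes x^{\otimes d}\quad(i\in[n]),\qquad e_i\otimes\partial_yx^{\otimes d}\quad(i\in S,\ y\in\mathbb R^S,\ y\perp x),$$
where $\partial_y$ is the directional derivative. The two kinds of tensors are orthogonal, and $\|\partial_yx^{\otimes d}\|=\sqrt d\,\|y\|$.

Under $\gamma$, therefore, $\mathcal Ax^d$ is a standard Gaussian vector, $M_x(\mathcal A)/\sqrt d$ is an independent standard Gaussian matrix, and (R1)–(R3) are independent events. By (4.1), (R2) has probability at least $e^{-Ck}$.

Condition (R3) has probability at least $1/2$. Indeed, in orthonormal bases ending with $x$ and $-\mathbf 1/\sqrt k$, the matrix of $J_x$ is block triangular. It consists of a square Gaussian block of size $k-1$, a Gaussian row below it, and the last diagonal entry $ds\sqrt k$. With probability $1-o(1)$, the inverse of the block has norm at most $k$ [6], and the row has norm at most $k$. Then $\|J_x^{-1}\|\le k+k^{3/2}+1\le n$.

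In both cases we obtain
$$\gamma(E_x)\ge n^{-Ck}.\tag{4.2}$$

**Lemma 4.1.** *If $\mathcal A\in E_x$, $\|\mathcal A\|\le n^m$ and $\|\mathcal A'-\mathcal A\|\le\varepsilon$, then $\mathcal A'\notin\mathsf C$.*

**Proof.** In Case S, $(\mathcal A'x^d)_i<0$ for all $i\in S$.

In Case R, put $f(z)=(\mathcal A'z^d)_S+s\mathbf 1$ for $z\in\mathbb R^S$. Then $\|f(x)\|\le n\varepsilon$. By Euler's identity and (R1), $\|Df(x)-J_x(\mathcal A)\|\le n\varepsilon$, so $\|Df(x)^{-1}\|\le2n$. Also, $Df$ is $Cn^m$-Lipschitz within distance one of $x$. Hence $z\mapsto z-Df(x)^{-1}f(z)$ is a contraction of the ball of radius $4n^2\varepsilon$ about $x$ into itself.

Its fixed point $z$ is positive on $S$ and satisfies $f(z)=0$. Moreover,
$$\|\mathcal A'z^d-\mathcal Ax^d\|\le Cn^{m+2}\varepsilon<1/s .$$
By (R2), the pair $(z,s)$ solves (2.1) for $\mathcal A'$. $\square$

We now measure the effect of a perturbation on a support $S$. For a multi-index $\mathbf i=(i_1,\dots,i_m)$, let $T(\mathbf i)$ be the set of values taken by its last $a$ indices. For $\mathcal B=(b_{\mathbf i})$, define
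$$w_S(\mathcal B)=\sum_{\mathbf i:\ T(\mathbf i)\subset S}k^{|T(\mathbf i)|-a}\,b_{\mathbf i}^2 .\tag{4.3}$$

**Lemma 4.2.** *For all $x,x'$ and $\mathcal B$:*

(i) $\|P_x\mathcal B\|^2\le Cw_S(\mathcal B)$;

(ii) $\|P_xP_{x'}\|\le C|S\cap S'|/k$;

(iii) *in Case R,* $\|\mathcal Bx^d-\mathcal Bx'^d\|^2\le C\big(w_S(\mathcal B)+w_{S'}(\mathcal B)\big)\|x-x'\|^2$.

**Proof.** Let $z$ lie in the box $[0,2/\sqrt k]^S$. For $I\in S^d$, write $|I|$ for the number of distinct indices in $I$. At most $Ck^j$ tuples have $|I|=j$, and at most $Ck^{j-1}$ of these contain a given $l\in S$. Applying the Cauchy–Schwarz inequality for each $j$, we get
$$(\mathcal Bz^d)_i^2\le C\sum_{I\in S^d}k^{|I|-d}b_{iI}^2,\qquad \Big(\frac{\partial(\mathcal Bz^d)_i}{\partial z_l}\Big)^2\le C\sum_{I\in S^d,\ I\ni l}k^{|I|-d}b_{iI}^2 .$$
Summing over $i$ and $l$ proves (i) in Case R. It also shows that, in this case, $z\mapsto\mathcal Bz^d$ is $C\sqrt{w_S(\mathcal B)}$-Lipschitz on the box.

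For (iii), pass from $x$ to $x'$ through their restrictions to $S\cap S'$. Each of the three steps stays in one of the two boxes and has length at most $\|x-x'\|$.

In Case S, at most $Ck^{j-1}$ tuples in $S^m$ have a given first index and $j$ distinct indices. The same argument gives the weight $k^{j-1-d}=k^{j-m}$, which proves (i).

For (ii), put $j=|S\cap S'|$, and let $y\in\mathbb R^S$ and $y'\in\mathbb R^{S'}$ be unit vectors. Then
$$\langle x,x'\rangle\le4j/k,\qquad |\langle x,y'\rangle|\le2\sqrt{j/k},\qquad |\langle y,x'\rangle|\le2\sqrt{j/k}.$$
The inner product of $x^{\otimes d}$ or $\partial_yx^{\otimes d}$ with $x'^{\otimes d}$ or $\partial_{y'}x'^{\otimes d}$ is a sum of at most $d^2$ products of $d$ inner products of unit vectors. Since $d\ge2$, each product contains either $\langle x,x'\rangle$, or both $\langle x,y'\rangle$ and $\langle y,x'\rangle$. The sum is thus $O(j/k)$. Both projections act separately on each first index, so (ii) follows. $\square$

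Fix $\eta\in(0,1/2)$, and put
$$K=n^{(a+1)/2-\eta},\qquad \theta=k/\log n .$$
In the rest of the proof $t\in[0,1]$ denotes time, and $\mathcal G_t$ is a standard Brownian motion in $\mathbb T_{m,n}$. Let $u$ be a progressively measurable process with
$$\int_0^1\|u_t\|^2dt\le K,\qquad \|u_t\|\le K/\varepsilon,\tag{4.4}$$
and let $\mathcal A_t=\mathcal G_t+\int_0^tu$. All estimates below are uniform in $t$ and $u$. Define
$$H_t^x(\mathcal A)=\frac{\mathbb P(\mathcal A+\mathcal G_1-\mathcal G_t\in E_x)}{\gamma(E_x)},\qquad D_t^x=\exp\Big(-\int_0^t\langle P_xu,d\mathcal G\rangle-\frac12\int_0^t\|P_xu\|^2\Big).$$

By Girsanov's theorem, $P_x\mathcal A_t$ is a standard Brownian motion in $V_x$ under the measure $D_1^x\,\mathbb P$. Therefore $D_t^xH_t^x(\mathcal A_t)$ is a $\mathbb P$-martingale of mean one. We discard $x$ once the drift has spent too much energy on its support, and set
$$\tau_S=\inf\Big\{t:\int_0^tw_S(u)\ge\theta\Big\},\qquad W_t^x=D_t^xH_t^x(\mathcal A_t)\,1_{\{t<\tau_S\}},$$
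where $\inf\emptyset=\infty$. The next lemma removes the drift from joint moments of these weights.

**Lemma 4.3.** *Fix $r$, vectors $x_1,\dots,x_r$, a number $\kappa\in(0,1]$ and an orthogonal projection $P$. Put $w=\sum_bw_{S_b}$ and $\Delta=\sum_bP_{x_b}-P$. Suppose that, for all $\mathcal B$,*
$$\|P\mathcal B\|^2\le C_rw(\mathcal B),\qquad \|\Delta\mathcal B\|^2\le C_r\kappa^2w(\mathcal B),\qquad |\langle\Delta\mathcal B,\mathcal B\rangle|\le C_r\kappa\,w(\mathcal B).$$
*Let $\Phi(\mathcal A)$ depend only on $P\mathcal A$, with $\prod_bH_t^{x_b}\le\Phi\le n^{C_rk}$. Then*
$$\mathbb E\prod_bW_t^{x_b}\le e^{C_r'\kappa k}\max\{1,\mathbb E\,\Phi(\mathcal G_t)\}.$$

**Proof.** Replace $u$ by zero from time $\min_b\tau_{S_b}$ on. This does not change the product of the weights, and now $\int_0^1w(u)\le r\theta$. Define $D^*$ like $D^x$, with $P$ in place of $P_x$. Under $\mathbb P^*=D_1^*\,\mathbb P$, the process $\mathcal G^*=\mathcal G+\int Pu$ is a standard Brownian motion, and $P\mathcal A_t=P\mathcal G_t^*$.

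The required expectation is therefore at most $\mathbb E^*[Y\Phi(\mathcal G_t^*)]$, where
$$Y=\frac{\prod_bD_t^{x_b}}{D_t^*}=\exp\Big(-\int_0^t\langle\Delta u,d\mathcal G^*\rangle+\int_0^t\langle\Delta u,Pu\rangle-\frac12\int_0^t\langle\Delta u,u\rangle\Big).$$
The stochastic integral has quadratic variation at most $C_r\kappa^2\theta$. The other two terms are at most $C_r\kappa\theta$ in modulus. With $p=(\log n)/\kappa$, we get
$$\|Y\|_{L^p(\mathbb P^*)}\le\exp\big(C_r(p\kappa^2+\kappa)\theta\big)\le e^{C_r\kappa k}.$$
The norm of $\Phi(\mathcal G_t^*)$ for the conjugate exponent is at most
$$(\sup\Phi)^{1/p}\big(\mathbb E\,\Phi(\mathcal G_t)\big)^{1-1/p},$$
and $(\sup\Phi)^{1/p}\le e^{C_r\kappa k}$. Hölder's inequality finishes the proof. $\square$

We apply this lemma separately to small and large overlaps.

**Lemma 4.4.** (i) *For each $r\ge2$ there is $c_r>0$ such that, if $j=\sum_{b<b'}|S_b\cap S_{b'}|\le c_rk$, then*
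$$\mathbb E\prod_bW_t^{x_b}\le\exp\Big(C_r\Big(1+j+\frac{j^2\log n}{k}\Big)\Big).$$

(ii) *Fix $S,S'$ with $|S\cap S'|=j\ge1$. The average of $\mathbb E\,W_t^xW_t^{x'}$ under $\mu\otimes\mu$, conditioned on these supports, is at most $C^k\big(n/(sk)\big)^j$.*

**Proof.** (i) Let $P$ be the projection onto $V=\sum_bV_{x_b}$. Define $\Pi:\mathbb T_{m,n}\to\bigoplus_bV_{x_b}$ by $\Pi\mathcal B=(P_{x_b}\mathcal B)_b$. By Lemma 4.2(ii), $\|\Pi\Pi^*-I\|\le Cj/k\le1/2$. Thus $\Pi^*\Pi=\sum_bP_{x_b}$ vanishes on $V^\perp$, and its eigenvalues on $V$ are within $Cj/k$ of one. In particular, $\|P\mathcal B\|^2\le2\sum_b\|P_{x_b}\mathcal B\|^2$. By Lemma 4.2(i) and (4.2), Lemma 4.3 applies with $\kappa=(j+1)/k$ and $\Phi=\prod_bH_t^{x_b}$.

To bound $\mathbb E\,\Phi(\mathcal G_t)$, drop (R3) in Case R, at the cost of a factor $2^r$. Complete $\mathcal G_t$ to time one independently for each $b$, and apply the resulting tensor to $x_b$. This gives standard Gaussian vectors $X_1,\dots,X_r\in\mathbb R^n$ with cross-covariances $t\langle x_b,x_{b'}\rangle^dI$. Their joint covariance is at most $pI$, where $p=1+C(j/k)^2$.

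We must bound the expectation of a product of normalized indicators of events for $X_1,\dots,X_r$. Each event has probability at least $n^{-Ck}$, so its normalized indicator has $L^p$ norm at most $n^{Ck(p-1)}$. Theorem 2.2 gives
$$\mathbb E\,\Phi(\mathcal G_t)\le2^r\exp(C_rj^2\log n/k),$$
which proves (i).

(ii) In Case S we have $H_t^x\le C^k$. Apply Lemma 4.3 with $\kappa=1$, $P=0$ and a constant $\Phi$, and note that $n/(sk)\ge1$.

In Case R, define $\widehat H_t^x$ like $H_t^x$, but using only condition (R1). Then $H_t^x\le C^k\widehat H_t^x$. Take $\Phi=C^{2k}\widehat H_t^x\widehat H_t^{x'}$. Let $P$ project onto the span of the tensors $e_i\otimes x^{\otimes d}$ for $i\in S$ and $e_i\otimes x'^{\otimes d}$ for $i\in S'$.

We may assume $x\ne x'$. For a first index $i\in S\cap S'$, use the orthogonal pair $x^{\otimes d}\pm x'^{\otimes d}$. The sum has norm at least one, and the difference has norm at least $\|x-x'\|$. Lemma 4.2(i) and (iii) give $\|P\mathcal B\|^2\le Cw(\mathcal B)$. Hence Lemma 4.3 applies with $\kappa=1$.

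The expectation of $\widehat H_t^x(\mathcal G_t)\widehat H_t^{x'}(\mathcal G_t)$ factors over the first index. Indices outside $S\cap S'$ contribute one. Each index in $S\cap S'$ contributes
$$\frac{\mathbb P\big(|g'+s|\le\varepsilon\ \big|\ |g+s|\le\varepsilon\big)}{\mathbb P(|g'+s|\le\varepsilon)},$$
where $g,g'$ are standard normal with correlation $t\langle x,x'\rangle^d$. The conditional variance of $g'$ given $g$ is at least $\|x-x'\|^2/2$. By (4.1),
$$\mathbb E\,\Phi(\mathcal G_t)\le C^k\Big(\frac n{sk}\Big)^j\max\{\|x-x'\|,\varepsilon\}^{-j}.\tag{4.5}$$

It remains to average the last factor. Fix $x$ and write $x'=\xi'/\|\xi'\|$. Suppose that $\|x-x'\|\le\rho\le1$. Then the restriction of $\xi'$ to $S\cap S'$ lies within $2\rho\sqrt k$ of a fixed segment of length at most $\sqrt k$. This neighborhood is covered by at most $2/\rho$ balls of radius $3\rho\sqrt k$ in $\mathbb R^j$. Each has volume at most $(C\rho\sqrt{k/j})^j\le C^k\rho^j$. So $\|x-x'\|\le\rho$ has probability at most $C^k\rho^{j-1}$.

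Summing over dyadic $\rho$ bounds the average of the last factor of (4.5) by $C^k/\varepsilon$. Since $1/\varepsilon\le2^k$, this proves (ii). $\square$

For $T\subset[n]$, define
$$Z_t(T)=\int W_t^x\,1_{\{T\subset S\}}\,d\mu(x),\qquad Z_t=Z_t(\emptyset),\qquad \Lambda_t=\max_{|T|\le m}k^{|T|}Z_t(T).$$
The next lemma bounds the second moment and shows that the weights do not concentrate on a few indices.

**Lemma 4.5.** *We have $\mathbb EZ_t^2\le C$. Moreover, $\mathbb P(\Lambda_t>n^{\eta/2})$ tends to zero faster than every power of $1/n$.*

**Proof.** Two independent supports meet in exactly $j$ points with probability at most $\binom kj(k/n)^j\le1/j!$. Fix a small constant $\delta>0$. For $j\le\delta k$, the bound of Lemma 4.4(i) with $r=2$ is at most $C^{j+1}j^{j/2}$. To see this, use $j\log n/k=o(1)$ when $j\le\sqrt k$, and $\log j\ge\frac15\log n$ otherwise. The contribution of such an overlap to $\mathbb EZ_t^2$ is thus at most $C^{j+1}j^{j/2}/j!$.

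For $j>\delta k$, Lemma 4.4(ii) bounds the contribution by
$$\binom kj\Big(\frac kn\Big)^jC^k\Big(\frac n{sk}\Big)^j\le(2C)^ks^{-\delta k}\le e^{-k},$$
because $s\to\infty$. Summing over $j$ gives $\mathbb EZ_t^2\le C$. It also gives $\mathbb E\,\Xi\le e^{-\sqrt k}$, where
$$\Xi=\iint W_t^xW_t^{x'}\,1_{\{|S\cap S'|>\sqrt k\}}\,d\mu\,d\mu .$$

Now fix $r\ge2$ and $T$ with $|T|\le m$. Let $U$ be the integral of $\prod_bW_t^{x_b}$ over those $r$-tuples whose supports all contain $T$ and meet pairwise in at most $\sqrt k$ points. Separating these tuples from the others, in the spirit of [7], gives
$$Z_t(T)^r\le U+r^2\,\Xi\,Z_t(T)^{r-2}.\tag{4.6}$$

For the tuples counted by $U$, Lemma 4.4(i) bounds the expectation of the product by $C_r^{j+1}$. All $r$ supports contain $T$ with probability at most $k^{-r|T|}$. Condition on this event and expose the supports in order. The probability that $S_b\setminus T$ contains at least $i$ points of the earlier supports is at most $\binom{rk}i(k/n)^i\le r^i/i!$. So every fixed exponential moment of the total overlap $j$ is bounded independently of $n$. Hence $\mathbb EU\le C_rk^{-r|T|}$.

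Suppose that $k^{|T|}Z_t(T)>n^{\eta/2}$ and $\Xi\le k^{-2m}/(2r^2)$. Then (4.6) forces $U\ge\frac12n^{r\eta/2}k^{-r|T|}$. Markov's inequality and a union bound over $T$ yield
$$\mathbb P(\Lambda_t>n^{\eta/2})\le C_rn^{m-r\eta/2}+2r^2k^{2m}e^{-\sqrt k}.$$
Since $r$ is arbitrary, the second assertion follows. $\square$

**Proof of Theorem 4.1.** We first show that every drift satisfying (4.4) has
$$\mathbb P(\mathcal A_1\in E_x\text{ for some }x)\ge c.\tag{4.7}$$

Let $\mathbb Q^x$ be the probability measure with density $D_1^xH_1^x(\mathcal A_1)$. On the event $\tau_S\le1$ we have $\int_0^{\tau_S}w_S(u)=\theta$. Markov's inequality and the martingale property give
$$1-\mathbb EW_1^x=\mathbb Q^x(\tau_S\le1)\le\frac1\theta\int_0^1\mathbb E\big[W_t^x\,w_S(u_t)\big]\,dt .$$
By (4.3),
$$\int W_t^x\,w_S(u_t)\,d\mu(x)\le k^{-a}\Lambda_t\|u_t\|^2 .$$

The part of $\mathbb E[\Lambda_t\|u_t\|^2]$ coming from the event $\Lambda_t>n^{\eta/2}$ is $o(1)$. This follows from $\Lambda_t\le k^mZ_t$, the polynomial bound on $\|u_t\|$ in (4.4), the Cauchy–Schwarz inequality and Lemma 4.5. Therefore
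$$1-\mathbb EZ_1\le\frac{n^{\eta/2}K+o(1)}{\theta k^a}=O(n^{-\eta/2}\log n)=o(1).$$
Consequently $\mathbb P(Z_1>0)\ge(\mathbb EZ_1)^2/\mathbb EZ_1^2\ge c$. Since $H_1^x$ vanishes outside $E_x$, this proves (4.7).

Now suppose that $\gamma(\mathsf C)\ge\exp(-K/\log n)$ for arbitrarily large $n$. Apply Theorem 2.1 with $f=0$ on $\mathsf C$ and $f=K$ elsewhere. It gives a drift $v$ whose endpoint $\mathcal A'=\mathcal G_1+\int_0^1v$ satisfies
$$K\,\mathbb P(\mathcal A'\notin\mathsf C)+\frac12\,\mathbb E\int_0^1\|v_t\|^2dt\le\frac{2K}{\log n}.$$
So, with probability $1-o(1)$, both $\mathcal A'\in\mathsf C$ and $\int_0^1\|v_t\|^2dt<K$.

Obtain $u$ from $v$ by setting it to zero whenever $\|v_t\|>K/\varepsilon$, and at all times after the energy of $v$ reaches $K$. Then (4.4) holds. On the event just described,
$$\|\mathcal A'-\mathcal A_1\|\le\int_0^1\|v_t\|\,1_{\{\|v_t\|>K/\varepsilon\}}\,dt\le\varepsilon .$$
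Also, $\|\mathcal A_1\|\le\|\mathcal G_1\|+\sqrt K\le n^m$ with probability $1-o(1)$. By (4.7), all these events occur with positive probability together with $\mathcal A_1\in E_x$ for some $x$. This contradicts Lemma 4.1.

Thus $\gamma(\mathsf C)<\exp(-n^{(a+1)/2-\eta}/\log n)$ for all large $n$. As $\eta$ can be arbitrarily small, both assertions follow. $\square$

Combining Theorems 3.1, 3.2 and 4.1, and using $m/2>1$, we obtain the main result.

**Theorem 4.2.** *Fix $m\ge3$ and let $n\to\infty$. Then:*

(i) $\gamma(\mathsf{ER}\setminus\mathsf R)\ge\exp(-Cn\log^2n)$;

(ii) *each of $\mathsf R$, $\mathsf R\cap\mathsf{ER}$ and $\mathsf R\setminus\mathsf{ER}$ has measure* $\exp(-n^{m/2+o(1)})$;

(iii) *the semi-positive tensors and the strictly semi-positive tensors both have measure* $\exp(-n^{(m+1)/2+o(1)})$.

**Corollary 4.1.** *For fixed $m\ge3$ and $n\to\infty$,*
$$\frac{\gamma(\mathsf R\cap\mathsf{ER})}{\gamma(\mathsf{ER})}=\exp(-n^{m/2+o(1)}),\qquad \frac{\gamma(\mathsf{SP}\cap\mathsf{ER})}{\gamma(\mathsf{ER})}=\exp(-n^{(m+1)/2+o(1)}).$$

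**Proof.** Use Theorem 4.2, the bounds $\exp(-Cn\log^2n)\le\gamma(\mathsf{ER})\le1$, and the fact that strictly semi-positive tensors are $ER$-tensors. $\square$

**Remark 4.1.** The equivalence of the $ER$ and $R$ properties in [15, Theorem 3.3] covers the second proportion in Corollary 4.1. No weakening of its hypothesis can cover more than the first. Weak $P$-tensors, $P$-tensors, positive definite tensors and strictly copositive tensors are all strictly semi-positive. So these subclasses of $\mathsf{ER}$, taken together, account for at most the second proportion.

## 5 Conclusions

For each fixed order $m\ge3$, we determined the powers $m/2$ and $(m+1)/2$ of the dimension that govern the Gaussian measure of $R$-tensors and semi-positive tensors. We also constructed a family of $ER$-tensors of measure at least $\exp(-Cn\log^2n)$. In high dimension, therefore, almost every tensor covered by the $ER$ existence theorem of [15] lies outside the existence theorem for $R$-tensors in [14].

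We have not proved a matching upper bound for $\gamma(\mathsf{ER})$, and its true order remains open. Our results also do not cover matrices, or the larger class obtained by letting the positive vector in (2.1) depend on the tensor.
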